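# PRODUCT DENSITY ESTIMATES WITH FREELY CHOSEN AXES

Claude

*Autonomous unpublished manuscript*

**Abstract.** Let $X_1,\dots,X_n$ be a sample from a density $f$ in the plane. Because of Nikodym's set, a kernel estimate with rectangular windows can be inconsistent for bounded $f$ when the windows may be turned from point to point. We ask whether this also happens to the two product estimates of Devroye and Krzyżak, whose windows are hyperbolic crosses. It does not. If $\int f^2<\infty$, both estimates are consistent at almost all $x$, however the axes are turned as a function of $x$ and $n$. For the product $k$-nearest neighbor estimate with $k/\log n\to\infty$, the axes may even depend on the data. The exponent 2 cannot be lowered. The main tool is an $L_2$ maximal inequality for star-shaped kernels, in which the usual radial majorant is replaced by a condition on the one-dimensional marginals.

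**Keywords and phrases.** Density estimation, nearest neighbor estimate, Hilbert product kernel, hyperbolic cross, Nikodym set, maximal inequality, differentiation of integrals.

**Mathematics Subject Classifications:** Primary 62G07, 42B25.

## 1. Introduction.

This note studies what happens to two product density estimates when the coordinate axes are chosen locally. Let $X_1,\dots,X_n$ be i.i.d. with density $f$ on $\mathbb R^2$. A *frame* $A=(a_1,a_2)$ is a pair of linearly independent unit vectors, and $s_A=|\det(a_1,a_2)|$ is the sine of the angle between them. Put

$$q_A(ua_1+va_2)=s_A|uv|,\qquad H_A(t)=\{y:q_A(y)\le t\}.$$

Thus $q_A$ is the product of the absolute coordinates after an area-preserving linear map, and $H_A(t)$ is a hyperbolic cross. For fixed $x$, let $Z_i=q_A(X_i-x)$, and let $Z_{(k)}$ be the $k$-th smallest of these numbers. In the frame $A$, the Hilbert product kernel estimate and the product nearest neighbor estimate are

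$$f_n(x;A)=\frac1{2n\log^2n}\sum_{i=1}^n\frac1{Z_i},\qquad g_{k,n}(x;A)=\frac{k}{4n\log(n/k)\,Z_{(k)}}.$$

Devroye and Krzyżak (2002) introduced these estimates for fixed axes, and derived their consistency from the differentiation of integrals along rectangles. They also pointed out that rectangular windows fail, even for bounded densities of compact support, once their orientation may depend on $x$ and $n$. The cause is the set of Nikodym (1927); see de Guzmán (1981).

A hyperbolic cross is a union of very thin rectangles, so one expects the same failure for the product estimates. The next theorem says otherwise.

**THEOREM 1.** *Let $f$ be a density with $\int f^2<\infty$. Then at almost all $x$,*

$$\lim_{t\downarrow0}\ \sup_{A:\,s_A\ge\sqrt t}\ \frac{\left|\int_{x+H_A(t)}f-4t\log(s_A/t)f(x)\right|}{t\log(1/t)}=0. \tag{1}$$

The known results on rotated windows do not cover this situation. For rectangles of arbitrary orientation, the $L_2$ norm of the maximal operator grows logarithmically with the eccentricity (Córdoba, 1977; Strömberg, 1978; Keich, 1999). Barrionuevo and Oliveira (2008) showed that the operator becomes bounded if each average is divided by that logarithm. An average over a cross is a sum of about $\log(1/t)$ such terms, so their bound still loses a logarithm.

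The theory of variable homogeneous kernels (Cowling and Mauceri, 1985; Christ, Duoandikoetxea and Rubio de Francia, 1986) allows rotations, but needs angular densities bounded in some $L_q$, $q>1$. Those of crosses are not even uniformly integrable. Finally, for translation and dilation invariant bases of convex sets, the maximal operator is bounded on $L_p$ either for all $p>1$ or for no finite $p$ (Hagelstein and Stokolos, 2024; Solyanik, 2026). For centered crosses we find a critical exponent, $p=2$.

Sections 2 and 3 contain a maximal inequality for general star-shaped kernels, and Theorem 1 is proved in section 4. The two estimates are treated in sections 5 and 6. Section 7 shows that no condition $\int\Phi(f)<\infty$ with $\Phi(u)=o(u^2/\log u)$ suffices for either estimate. Hence $f\in L_p$ guarantees consistency with freely turned axes if and only if $p\ge2$. We do not settle the classes between $u^2/\log u$ and $u^2$ for these estimates, and we do not treat dimensions above two.

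Throughout, $\lambda$ is Lebesgue measure and $C$ denotes absolute constants.

## 2. Convolutions of uniform distributions on segments.

For $y\in\mathbb R^2$, let $\sigma_y$ be the uniform distribution on the segment from $-y$ to $y$. For $j\in\mathbb Z$, let $\beta_j$ be the uniform distribution on the disc of radius $2^{j+1}$ about the origin.

**LEMMA A1.** *Let $|z|\le|y|$, let $e$ be a unit vector perpendicular to $y$, and assume $2^{j-1}<|e\cdot z|\le2^j$. Then*

$$\sigma_y*\sigma_z\le8\pi\,\sigma_{4y}*\beta_j .$$

PROOF. We may take $y=(r,0)$ with $r>0$. Put $\rho=2^j$, so that $\rho<2r$. The left side is uniform on a parallelogram of area $4r|e\cdot z|>2r\rho$, contained in $[-2r,2r]\times[-\rho,\rho]$.

Let $\xi$ be a point of this rectangle. If $|u-\xi_1|\le\rho$, then $|u|\le4r$ and $|\xi-(u,0)|\le2\rho$. So the density of $\sigma_{4y}*\beta_j$ at $\xi$ is at least

$$\frac{2\rho}{8r\cdot4\pi\rho^2}=\frac1{8\pi}\cdot\frac1{2r\rho}.\qquad\square$$

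## 3. A maximal inequality and its implications.

Call a density $K$ on $\mathbb R^2$ *star-shaped* if $K(uy)\ge K(y)$ for all $y$ and $0<u\le1$. If $Y$ has density $K$, define

$$p_j(K)=\sup_{|e|=1}\mathbf P\{2^{j-1}<|e\cdot Y|\le2^j\},\qquad\Lambda(K)=\sum_{j\in\mathbb Z}p_j(K).$$

Without the supremum, the sum would equal one. Thus $\Lambda(K)$ measures how far the one-dimensional marginals of $K$ are from having a common distribution of scales.

**THEOREM 2.** *Let $\mathcal K$ be a countable family of star-shaped densities with $\Lambda(K)\le\Lambda$ for all $K\in\mathcal K$. Then, for all $f\in L_2(\mathbb R^2)$,*

$$\Big\|\sup_{K\in\mathcal K}K*|f|\Big\|_2\le C\Lambda\|f\|_2 .$$

The proof uses the $TT^*$ method of Kolmogorov, Seliverstov and Plessner. Its use for directional averages, together with comparisons like Lemma A1, is well established; see Katz (1999) and Barrionuevo and Oliveira (2008). The point here is to average over the shorter segment before taking the supremum over directions.

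PROOF. By monotone convergence we may assume $\mathcal K=\{K_1,\dots,K_m\}$. Let $Y_i$ have density $K_i$, and put $\mu_i^c=\mathbf E\,\sigma_{cY_i}$ for $c>0$. This is the law of $cUY_i$, where $U$ is uniform on $[-1,1]$ and independent of $Y_i$. The density of $\mu_i^2$ at $y$ is at least

$$\frac12\int_{1/2}^1\frac{K_i(y/2u)}{(2u)^2}\,du\ge\frac{K_i(y)}8 .$$

It therefore suffices to bound the $L_2$ norm $M$ of the operator $f\mapsto\max_i\mu_i^c*|f|$. This norm is finite, and by scaling it does not depend on $c$.

The measures $\mu_i^c$ are symmetric. By duality, $M$ is the least constant such that

$$\Big\|\sum_i\mu_i^c*g_i\Big\|_2\le M\|g\|_2\qquad\text{whenever }g_i\ge0,\ g=\sum_ig_i .$$

Put $B_i=\sum_jp_j(K_i)\beta_j$. Then $\max_iB_i*|f|$ is at most $\Lambda$ times the Hardy–Littlewood maximal function of $f$, which is bounded on $L_2$. The same duality gives

$$\Big\|\sum_iB_i*g_i\Big\|_2\le C\Lambda\|g\|_2 .$$

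Let $Y$ and $Y'$ be independent with densities $K_i$ and $K_l$, and let $e$ be a unit vector perpendicular to $Y$. Almost surely $e\cdot Y'\ne0$. By Lemma A1,

$$I_{\{|Y'|\le|Y|\}}\,\sigma_Y*\sigma_{Y'}\le8\pi\,\sigma_{4Y}*\sum_jI_{\{2^{j-1}<|e\cdot Y'|\le2^j\}}\,\beta_j .$$

Take expectations, first in $Y'$ and then in $Y$, and treat the case $|Y|\le|Y'|$ symmetrically. This gives

$$\mu_i^1*\mu_l^1\le8\pi\,(\mu_i^4*B_l+B_i*\mu_l^4).$$

Consequently,

$$\begin{aligned}\Big\|\sum_i\mu_i^1*g_i\Big\|_2^2&=\sum_{i,l}\int g_i\,(\mu_i^1*\mu_l^1*g_l)\\&\le16\pi\int\Big(\sum_i\mu_i^4*g_i\Big)\Big(\sum_lB_l*g_l\Big)\le CM\Lambda\|g\|_2^2 .\end{aligned}$$

Hence $M^2\le CM\Lambda$. $\square$

For the uniform density on a centered rectangle with sides $r\ge w$, we have $p_j\le\min(1,C2^j/w)$, and $p_j=0$ for $2^j>2r$. So $\Lambda\le C\log(2r/w)$, and we recover Strömberg's sharp bound. Since $\Lambda$ is convex, mixing this density with that of a disc also recovers the theorem of Barrionuevo and Oliveira.

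For crosses, the logarithm disappears. Define

$$H_A(t,\rho)=\{ua_1+va_2\in H_A(t):|u|\le\rho,\ |v|\le\rho\}.$$

A direct integration gives

$$\lambda(H_A(t,\rho))=4t\big(1+\log(s_A\rho^2/t)\big),\qquad 0<t\le s_A\rho^2. \tag{2}$$

**LEMMA A2.** *If $0<t\le s_A^2\rho^2$, the uniform density $K$ on $H_A(t,\rho)$ is star-shaped and $\Lambda(K)\le11$.*

PROOF. The first claim is clear. Write $s=s_A$ and $L=1+\log(s\rho^2/t)$. We have $e\cdot Y=b_1U+b_2V$, where $(U,V)$ is uniform on a subset of $\{|uv|\le t/s\}$ of area $4tL/s$. By symmetry, assume $b_2\ne0$. The density of $e\cdot Y$ at $z\ne0$ is at most $s/(4tL|b_2|)$ times the length of

$$\{u:|u|\,|z-b_1u|\le|b_2|t/s\}.$$

The part of this set where $|z-b_1u|\ge|z|/2$ has length at most $4|b_2|t/(s|z|)$. On the rest, $|b_1u|>|z|/2$, so $|u-z/b_1|\le2|b_2|t/(s|z|)$, and the same bound holds. Thus every marginal density is at most $2/(L|z|)$, and $p_j\le3/L$ for all $j$.

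The set $H_A(t,\rho)$ lies in the disc of radius $2\rho$. So $p_j=0$ for $2^j\ge4\rho$, and every marginal density is at most $\rho/(tL)$. By the latter bound, the indices with $2^j\le t/\rho$ contribute at most $2/L$ to $\Lambda(K)$. At most $3+\log_2(\rho^2/t)$ indices remain. Since $L\ge1+\frac12\log(\rho^2/t)$,

$$\Lambda(K)\le\frac{11+3\log_2(\rho^2/t)}L\le11.\qquad\square$$

Let $\mathcal Mf(x)$ be the supremum of the averages of $|f|$ over the sets $x+H_A(t,\rho)$ with $t\le s_A^2\rho^2$. The averages are continuous in $(A,t,\rho)$, so countably many parameters suffice. Theorem 2 and Lemma A2 give

$$\|\mathcal Mf\|_2\le C\|f\|_2. \tag{3}$$

By approximation with continuous functions, the averages of any $f\in L_2$ over these sets tend to $f(x)$ as $\rho\to0$, at almost all $x$. Unlike rectangles, truncated crosses may therefore be given any orientation and any thinness.

## 4. Differentiation along hyperbolic crosses.

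The crosses in Theorem 1 have infinite arms, whose distant parts need a separate bound. Let $S_{R,w}f(x)$ be the supremum of the averages of $|f|$ over all rectangles centered at $x$ with half sides $R$ and $w$. The next lemma is a localized form of the argument of Córdoba (1977).

**LEMMA B1.** *If $D$ is a disc of radius one, $R\ge1$ and $0<w\le1/2$, then*

$$\int_D(S_{R,w}f)^2\le\frac{C\log(1/w)}R\,\|f\|_2^2 .$$

PROOF. Choose such a rectangle $Q_x$ measurably for each $x\in D$. It suffices to bound the operator $T$ that maps $f$ to its averages over the $Q_x$. The operator $TT^*$ on $L_2(D)$ has the symmetric kernel

$$\kappa(x,x')=\lambda(Q_x\cap Q_{x'})/(4Rw)^2 .$$

Let $\gamma$ be the angle between the long axes, and let $\delta$ be the distance from $x'$ to the line carrying the long axis of $Q_x$. The intersection has area at most $\min(4Rw,4w^2/\sin\gamma)$. It is empty unless $\delta\le R\sin\gamma+2w$. Considering $\delta\le4w$ and $\delta>4w$ separately, we get

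$$\kappa(x,x')\le\frac2{R(w+\delta)} .$$

Hence $\int_D\kappa(x,x')\,dx'\le C\log(1/w)/R$, and Schur's test finishes the proof. $\square$

PROOF OF THEOREM 1. Let $s_A\ge\sqrt t$ and $2^{-N-1}<t\le2^{-N}$, where $N\ge1$. We begin with the set $H_A(t)\setminus H_A(t,1/t)$.

Take a point $ua_1+va_2$ of this set with, say, $|u|>1/t$. Then $2^{m-1}<|u|\le2^m$ for some $m>N$. Moreover $|v|\le1$, and the distance $s_A|v|$ of the point from the first axis is at most $2^{1-m-N}$. So it lies in the centered rectangle along that axis with half sides $2^{m+1}$ and $2^{1-m-N}$, whose area is at most $32t$. The second axis is treated alike.

The integral of $f$ over the translate of this set by $x$ is therefore at most $64\,t\,W(x)$, where

$$W=\sum_{m>N\ge1}S_{2^{m+1},\,2^{1-m-N}}f$$

and the sum runs over both indices. By Lemma B1, the $L_2$ norm of $W$ on any unit disc is at most $C\sum_mm^{3/2}2^{-m/2}\|f\|_2$. So $W$ is finite almost everywhere, and we may replace $H_A(t)$ by $H_A(t,1/t)$ in (1).

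After this replacement, denote the upper limit of the expression in (1) by $\Omega f(x)$. We claim that $\Omega g=0$ when $g$ is continuous with compact support. Fix $x$ and $\epsilon>0$. Choose $\rho_1<1<\rho_2$ such that

$$|g(x+y)-g(x)|\le\epsilon\ \text{ for }|y|\le2\rho_1,\qquad g(x+y)=0\ \text{ for }|y|\ge\rho_2-1 .$$

Only $y\in H_A(t,\rho_2)$ contribute to the integral. By (2), both $H_A(t,\rho_1)$ and $H_A(t,\rho_2)$ have area $4t\log(s_A/t)+O(t)$ as $t\to0$, uniformly over $s_A\ge\sqrt t$. Thus $\Omega g(x)\le4\epsilon$, which proves the claim.

Finally, $\lambda(H_A(t,1/t))\le4t(1+3\log(1/t))$. Hence, for every such $g$,

$$\Omega f\le12\,\mathcal M(f-g)+4|f-g| .$$

By (3), the right side can be made arbitrarily small in $L_2$. So $\Omega f=0$ almost everywhere. $\square$

Call $x$ a *regular point* of $f$ if (1) holds at $x$. For a fixed $x$, write

$$F_A(t)=\int_{x+H_A(t)}f,\qquad\nu_A(t)=\#\{i\le n:Z_i\le t\}.$$

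Then $F_A$ is the distribution function of $Z_1$, and $\nu_A(t)$ is binomial $(n,F_A(t))$.

**LEMMA B2.** *At a regular point $x$ there is a constant $c_x$ such that $F_A(t)\le c_x\,t\log(2+1/t)$ for all frames $A$ and all $t>0$.*

PROOF. For orthonormal frames, this follows from (1) for small $t$, and from $F_A\le1$ otherwise. For general $A$, let $A_i$ be an orthonormal frame containing $a_i$. If $|v|\le|u|$, the coordinates of $ua_1+va_2$ in $A_1$ are at most $2|u|$ and $s_A|v|$ in absolute value. By symmetry, $H_A(t)\subseteq H_{A_1}(2t)\cup H_{A_2}(2t)$. $\square$

## 5. Consistency of the product nearest neighbor estimate.

For $0<s_n\le1$, let $\mathcal A_n$ be the set of frames with $s_A\ge s_n$. It contains all orthonormal frames.

**THEOREM 3.** *Assume that $\int f^2<\infty$, $k\to\infty$, $k/n\to0$ and $\log(1/s_n)=o(\log(n/k))$. Then at every regular point $x$, and for every $\epsilon>0$,*

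$$\sup_{A\in\mathcal A_n}\mathbf P\{|g_{k,n}(x;A)-f(x)|>\epsilon\}\to0 .$$

*If in addition $k/\log n\to\infty$, then*

$$\sup_{A\in\mathcal A_n}|g_{k,n}(x;A)-f(x)|\to0\quad\text{almost surely.}$$

The second part permits any rule for choosing the frame in $\mathcal A_n$ from $x$ and the data.

PROOF. Fix $c>0$ with $c\ne f(x)$, and put

$$t=t_n(c)=\frac k{4cn\log(n/k)} . \tag{4}$$

Then $g_{k,n}(x;A)\ge c$ if and only if $\nu_A(t)\ge k$. Since $\log(1/t)\sim\log(n/k)$, we have $s_n\ge\sqrt t$ for large $n$. By (1),

$$nF_A(t)/k\to f(x)/c\qquad\text{uniformly over }A\in\mathcal A_n .$$

By Chebyshev's inequality, $\mathbf P\{\nu_A(t)\ge k\}$ tends uniformly to one if $c<f(x)$, and to zero if $c>f(x)$. This proves the first part.

For the second part we use the relative deviation inequalities of Vapnik and Chervonenkis (see Boucheron, Bousquet and Lugosi, 2005, Theorem 5.1). Suppose that a class of sets picks out at most $S(m)$ subsets from any $m$ points. Let $\nu(B)$ be the number of observations in $B$. Then, with the supremum taken over the class,

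$$\mathbf P\left\{\sup_B\frac{|\nu(B)-\mathbf E\nu(B)|}{\sqrt{\max(\nu(B),\mathbf E\nu(B))}}>z\right\}\le8S(2n)e^{-z^2/4}.$$

Our sets have the form $\{y:|Q(y-x)|\le1\}$, with $Q$ in the three-dimensional space of quadratic forms. Any $m$ points determine at most $2m$ planes in this space, so $S(m)\le Cm^3$.

There is an $\eta\in(0,1)$ such that $|nF_A(t)-k|\ge\eta k$ for all large $n$ and all $A\in\mathcal A_n$. If $k$ lies between $\nu_A(t)$ and $nF_A(t)$, the ratio in the last display exceeds $\eta\sqrt k/2$. The probability that this happens for some $A\in\mathcal A_n$ is at most $Cn^3e^{-\eta^2k/16}$, which is summable. Apply the Borel–Cantelli lemma for each rational $c\neq f(x)$. $\square$

NOTE. The condition on $s_n$ cannot be relaxed. If $s_A=(k/n)^\delta$ with $0<\delta<1/2$, the same proof gives $g_{k,n}(x;A)\to(1-\delta)f(x)$ in probability.

## 6. Consistency of the Hilbert product kernel estimate.

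**THEOREM 4.** *Assume that $\int f^2<\infty$ and $\log(1/s_n)=o(\log n)$. Then at every regular point $x$, and for every $\epsilon>0$,*

$$\sup_{A\in\mathcal A_n}\mathbf P\{|f_n(x;A)-f(x)|>\epsilon\}\to0 .$$

PROOF. All bounds below are uniform over $\mathcal A_n$. Put $\tau=1/(n\log^{3/2}n)$. By Lemma B2,

$$\mathbf P\{\min_iZ_i\le\tau\}\le nF_A(\tau)=O(\log^{-1/2}n).$$

So we may replace $1/Z_i$ by $V_i=I_{\{Z_i>\tau\}}/Z_i$. Integration by parts gives

$$\mathbf EV_1=\int_\tau^\infty\frac{F_A(t)}{t^2}\,dt-\frac{F_A(\tau)}\tau ,$$

and the last term is $O(\log n)$.

Split the integral at $b=\min(s_n^2,1/\log n)$, noting that $b\to0$ and $\log(1/b)=o(\log n)$. By Lemma B2 and $F_A\le1$, the range $t>b$ contributes $O(\log^2(1/b))=o(\log^2n)$. For $\tau\le t\le b$, we get from (1) that

$$F_A(t)/t=4f(x)\log(1/t)+o(\log n).$$

Hence $\mathbf EV_1=(2f(x)+o(1))\log^2n$. By Lemma B2 again,

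$$\mathbf EV_1^2\le2\int_\tau^\infty\frac{F_A(t)}{t^3}\,dt=O\left(\frac{\log n}\tau\right).$$

Thus $\sum_iV_i/(2n\log^2n)$ has mean $f(x)+o(1)$ and variance $O(\log^{-3/2}n)$. $\square$

NOTE. The frame may be chosen from an independent sample. The supremum cannot be moved inside the probability, because an axis through an observation makes $f_n$ infinite.

## 7. Lack of consistency.

We now show that the exponent 2 and the condition $k/\log n\to\infty$ are needed. The first counterexample is built from small Perron trees, which we describe by a formula of the type used by Keich (1999).

**LEMMA C1.** *For each $N\ge1$ there is a Borel set $E_N\subseteq2^{-N}([-1,0]\times[-2,2])$ with $\lambda(E_N)\le4^{1-N}/N$ and the following property. Through every $x$ with $0<x_2<x_1$ passes a line $y_2=\theta y_1+c$, with $0\le\theta<1$ and $0\le c\le2^{-N}$, such that*

$$\{y:-2^{-N}\le y_1\le0,\ |y_2-\theta y_1-c|\le8^{-N}\}\subseteq E_N .$$

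PROOF. With $\langle\cdot\rangle$ denoting the fractional part, put

$$b(\theta)=\frac1N\sum_{j=0}^{N-1}2^{-j}\langle2^j\theta\rangle\in[0,1].$$

Let $P$ be the set of points $(-r,z)$, $0\le r\le1$, such that $|z-b(\theta)+r\theta|\le4^{-N}$ for some $\theta\in[0,1)$. If $m/N\le r\le(m+1)/N$, where $0\le m<N$, then

$$b(\theta)-r\theta=-\frac1N\sum_{j<m}2^{-j}\lfloor2^j\theta\rfloor+\frac1N\sum_{j=m}^{N-1}2^{-j}\langle2^j\theta\rangle-\Big(r-\frac mN\Big)\theta .$$

On a dyadic interval of length $2^{-m}$, the first sum is constant and the other terms together vary by at most $3\cdot2^{-m}/N$. So each vertical section of $P$ has length at most $3/N+2^{m+1}4^{-N}\le4/N$. Take $E_N=2^{-N}P$.

The function $\theta\mapsto\theta x_1+2^{-N}b(\theta)$ starts at zero and exceeds $x_2$ near $\theta=1$. It is right-continuous and piecewise linear, and its jumps are downward. So it takes the value $x_2$. Use this $\theta$, with $c=2^{-N}b(\theta)$. $\square$

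**THEOREM 5.** *Let $\Phi$ be nondecreasing, with $\Phi(0)=0$ and $\Phi(u)=o(u^2/\log u)$ as $u\to\infty$. Let $k\to\infty$ and $k/n\to0$. There is a density $f$ of compact support with $\int\Phi(f)<\infty$ such that the following holds. For almost every $x$ there are nonrandom orthonormal frames $A_n(x)$ for which $g_{k,n}(x;A_n(x))\to\infty$ in probability along one subsequence, and $f_n(x;A_n(x))\to\infty$ in probability along another.*

PROOF. Let $E_N'$ be the union of the eight images of $E_N$ under sign changes and interchange of the coordinates. Put $h_N=w_NN2^N$, where $w_N\ge1$. If $w_N\to\infty$ slowly enough, then by Lemma C1,

$$\big(h_N+\Phi(h_N)\big)\lambda(E_N')\to0 .$$

For sample sizes $n_1<n_2<\cdots$, set

$$N_m=\lfloor\log_{16}(n_m/k(n_m))\rfloor\ \text{ for odd }m,\qquad N_m=\lfloor\log_{16}n_m\rfloor\ \text{ for even }m .$$

Choose the $n_m$ so large that $N_m\ge m$ and $\sum_m(h_{N_m}+\Phi(h_{N_m}))\lambda(E'_{N_m})<1$. Let $f$ be $\sup_mh_{N_m}I_{E'_{N_m}}$, with the missing mass spread uniformly over a distant square. Then $\int\Phi(f)<\infty$.

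By symmetry it suffices to consider $x$ with $0<x_2<x_1$. Write $n=n_m$ and $N=N_m$. Take the first axis of $A=A_n(x)$ along the line of Lemma C1. All points of $E_N$ are within distance $R=|x|+3$ of $x$. Those within vertical distance $t/R$ of the line therefore belong to $x+H_A(t)$. Hence

$$F_A(t)\ge at\quad\text{for }t\le8^{-N},\qquad\text{where }a=2w_NN/R .$$

Let $m$ be odd and fix $c>0$. For large $m$, the number $t$ in (4) is at most $8^{-N}$, and

$$\frac{nF_A(t)}k\ge\frac a{4c\log(n/k)}\to\infty .$$

So $\mathbf P\{g_{k,n}(x;A)\ge c\}\to1$.

Let $m$ be even, so that $n\ge2^{4N}$. By Chebyshev's inequality, we have $\nu_A(2^{-j})\ge na2^{-j-1}$ for all $3N\le j\le4N$, except with probability at most

$$\sum_{j\le4N}\frac{4\cdot2^j}{na}\le\frac8a\to0 .$$

Since $1/z\ge\frac12\sum_j2^jI_{\{z\le2^{-j}\}}$, these inequalities imply $\sum_i1/Z_i\ge naN/4$. Thus, with probability tending to one, $f_n(x;A)\ge aN/(8\log^2n)$, and this bound tends to infinity. $\square$

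NOTE. For the general kernels of Theorem 2, the class $L_2$ is exact: no inequality $\lambda\{\sup_KK*f>1\}\le\int\Phi(f)$ with $\Phi(0)=0$ and $\Phi(u)=o(u^2)$ holds for all families with $\Lambda\le C$.

To see this, let $N$ be large, and let $f$ equal $20\cdot2^N$ on the union of the sets $E_N-(0,i/N)$, $0\le i<N$, and zero elsewhere. Then $\int\Phi(f)\to0$ as $N\to\infty$. For $x\in[3,4]\times(0,1)$, Lemma C1 provides a line through $x$ for each of these sets. The slopes satisfy $|\theta_i-\theta_l|\ge|i-l|/(8N)$.

Let $K$ be the equal mixture of the uniform densities on the parallelograms $\{|y_1|\le5,\ |y_2-\theta_iy_1|\le8^{-N}\}$. Then $K*f(x)\ge2$. For a unit vector $e$, at most $C(1+N\sqrt z)$ indices satisfy $|e_1+e_2\theta_i|\le\sqrt z$. Therefore

$$\mathbf P\{|e\cdot Y|\le z\}\le C\min\big(1/N+\sqrt z,\ 8^Nz\big),$$

and $\Lambda(K)\le C$ because $|Y|\le8$. Each $K*f$ is continuous, so countably many of these kernels make the supremum exceed one on the whole square.

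**THEOREM 6.** *Let $f$ be uniform on $[0,1]^2$, and let $x$ be an interior point. If $k\to\infty$ and $\liminf k/\log n<\infty$, there is an $\eta>0$ such that, along a subsequence,*

$$\mathbf P\Big\{\sup_{A\text{ orthonormal}}g_{k,n}(x;A)\ge1+\eta\Big\}\to1 .$$

PROOF. Pass to a subsequence with $k\le c_0\log n$, and choose $\eta$ with $16\eta^2c_0\le1/5$. Take $t=t_n(1+\eta)$ from (4), so that $t=O(1/n)$. Let the disc of radius $r$ about $x$ lie in the square.

For $1\le j\le n^{1/3}$, turn the standard frame through the angle $jn^{-1/3}$. Let $I_j$ be the part of the resulting cross $x+H_A(t)$ within distance $n^{-1/4}$ of $x$. Let $O_j$ be the part at distance between $n^{-1/4}$ and $r$. By (2),

$$\mu:=n\lambda(O_j)\sim n\lambda(I_j)\sim\frac k{2+2\eta}.$$

Seen from $x$, the points of $O_j$ are within an angle $O(n^{-1/2})$ of an axis. So the $O_j$ are disjoint for large $n$.

By Stirling's formula, a given $O_j$ contains exactly $\lceil(1+4\eta)\mu\rceil$ observations with probability at least

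$$\exp\big(-16\eta^2\mu-O(\log\mu)\big)\ge n^{-1/4}.$$

Multinomial counts $\nu_j$ satisfy $\mathbf P\{\max_j\nu_j\le z\}\le\prod_j\mathbf P\{\nu_j\le z\}$ (Mallows, 1968). Hence, with probability tending to one, some $O_j$ contains at least $(1+4\eta)\mu$ observations.

The first such $j$ is determined by the observations outside the disc of radius $n^{-1/4}$ about $x$. Given those, the others are independent and uniform in that disc, and their number is asymptotic to $\pi\sqrt n$ in probability. So the count in $I_j$ is asymptotic to $\mu$ in probability. With probability tending to one, the cross then contains at least $(2+3\eta)\mu>k$ observations, and $g_{k,n}(x;A)\ge1+\eta$. $\square$
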